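\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Time Horizon for Finite Dimensional Approximation of an Online Hysteresis Estimator with a Smooth Ridge Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Dadashi, Bobade and Kurdila showed that finite dimensional approximations of a gradient estimator for a distributed hysteresis parameter converge on each fixed time interval. This paper determines how long an approximation can remain accurate. We treat one operator built from generalized play kernels whose ridge function is smooth and has positive derivative, and inputs that leave the widest kernels at rest. Their scheme with $n$ unknowns has worst case error of exact order $(T/n)^{1/2}$ on $[0,T]$, for $T_0\le T\le n$. For inputs of total variation at most $T$, the best $n$ dimensional space gives the exact order $(T/n^2)^{3/4}$, for $T_0\le T\le n^2$, and an explicit Galerkin scheme attains it. No deterministic causal algorithm with $n$ real states that depend continuously on the data has a horizon of larger order than $n^2$, even if it only has to reproduce the state estimate. The lower bounds hold for every true parameter whose output is not identically zero, including the nonzero constants. They use inputs of bounded average speed. If the gain that multiplies the hysteresis can be brought to zero independently of the input, they hold with bounded velocity and acceleration.
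\end{abstract}

\section{Introduction}
Robotic systems that carry active materials or move in unsteady flows are subject to forces that depend on the history of the motion. Such forces are often modeled by superposing elementary hysteresis kernels \cite{bs,visintin}. After feedback linearization, a fully actuated system with one such force takes the form studied in \cite{dbk},
\begin{equation}
\dot X(t)=AX(t)+B\,b(t)\iint_\Delta\kappa(s,t,f)\mu(s)\,ds+B_uu(t).
\label{eq:plant}
\end{equation}
The input $f$ of the kernels and the scalar gain $b$ are functions of the measured state. For a flapping wing one may think of the angle of attack and the dynamic pressure. The weight $\mu$ is an unknown function. Its online estimate $\hat\mu(t)$ therefore evolves in an infinite dimensional space and has to be approximated.

Online estimation of distributed parameters and its approximation are developed in \cite{bsdr}. For Equation \ref{eq:plant}, Theorem 4 of \cite{dbk} gives convergence of piecewise constant approximations on $n=4^j$ triangles over every fixed interval $[0,T]$. That proof uses Gronwall's inequality, so its bound is small only for $T=O(\log n)$. The discussion that follows it considers times of order $4^j$ in the Lipschitz case, but estimates only the factor in front of the exponential. The convergence results for reproducing kernel estimators in \cite{bobade,guo} are also stated on compact intervals. Discretization of the hysteresis operator itself is analyzed in \cite{vv}, recursive identification in \cite{tb,rr}, and the exact memory of rate independent maps in \cite{frydrych}. Worst case lower bounds for perturbed adaptive algorithms are given in \cite{tsakalis}. We know of no published lower bound that relates the size of an approximate estimator to the time for which it is valid.

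The purpose of this paper is to find that relation. Under the hypotheses of Sections \ref{sec:class} and \ref{sec:est}, and for $T$ larger than a constant, the worst case errors on $[0,T]$ have the following exact orders until they reach order one.
\begin{center}
\begin{tabular}{lcc}
 & arbitrary variation of $f$ & $\Var f\le T$\\ \hline
scheme of \cite{dbk}, $n=4^j$ & $(T/n)^{1/2}$ & $(T/n)^{1/2}$\\
best space of dimension $n$ & $(T/n^2)^{1/2}$ & $(T/n^2)^{3/4}$
\end{tabular}
\end{center}
These are Theorems \ref{th:upper} and \ref{th:lower}. The horizon can thus be raised from $n$ to $n^2$. Theorem \ref{th:memory} shows that it cannot be raised further by any deterministic algorithm whose $n$ states depend continuously on the data. The reason is that in time $T$ the input can store about $\sqrt T$ bits in the estimate, even when $\mu$ is constant. The estimator keeps them after the memory of the plant has been erased, and a later input can make them affect the state estimate.

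Several of our tools are classical. The energy estimate is standard in adaptive control \cite{is}. The analysis of slow inputs follows the idea of the adiabatic theorem \cite{kato,afgg}. Lower bounds for widths by averaging are discussed in \cite{pinkus}, the use of Borsuk's theorem for continuous encodings comes from \cite{dhm}, and the division of an input into a message and a query is familiar from data streams \cite{ams}.

\section{History Dependent Operators}
\subsection{Kernels and Memory Curves}
\label{sec:class}
Let $\Delta=\{-1\le s_1\le s_2\le1\}$ and $P=L^2(\Delta)$. We use the coordinates $r=(s_2-s_1)/2$ and $w=(s_1+s_2)/2$, so that $0\le r\le1$ and $|w|\le1-r$. We assume throughout that
\begin{enumerate}
\item[H1)] the ridge function $\gamma$ is bounded and of class $C^6$, with $\gamma'>0$, for example $\gamma=\tanh$;
\item[H2)] the input $f$ is continuous, $f(0)=0$, and $|f|\le M$ for a fixed $M\in(0,1)$;
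\item[H3)] the kernels start from the neutral state $\kappa(s,0,f)=\gamma(-w)$.
\end{enumerate}
The generalized play kernel of \cite{dbk} is updated to $\max\{\kappa,\gamma(f-s_2)\}$ when $f$ increases and to $\min\{\kappa,\gamma(f-s_1)\}$ when $f$ decreases. Since $\gamma$ is increasing, the function $\kappa(t)=\kappa(\cdot,t,f)$ equals $K\lambda_t$, where
\[
(K\lambda)(s)=\gamma(\lambda(r)-w),
\]
$\lambda_0=0$, and
\begin{equation}
\lambda_t(r)=\begin{cases}\max\{\lambda_{t'}(r),f(t)-r\}&f\text{ nondecreasing on }[t',t],\\ \min\{\lambda_{t'}(r),f(t)+r\}&f\text{ nonincreasing on }[t',t].\end{cases}
\label{eq:play}
\end{equation}
For fixed $r$ this is the scalar play operator, which extends continuously in the uniform norm to all continuous $f$ \cite{bs}. The memory curve $\lambda_t$ satisfies $\lambda_t(0)=f(t)$. It belongs to the set $\mathcal L$ of $1$-Lipschitz functions on $[0,1]$ that vanish on $[M,1]$.

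Let $g_0=\gamma(-w)1_{\{r\ge M\}}$ and $\mathcal N(g)=\ip{g}{g_0}/\|g_0\|^2$. Then
\begin{equation}
\mathcal N(K\lambda)=1,\qquad\|K\lambda\|\ge\|g_0\|>0\qquad(\lambda\in\mathcal L).
\label{eq:N}
\end{equation}

\subsection{Approximation Spaces}
The space $V_j$ of \cite{dbk} consists of the piecewise constants on the $4^j$ triangles of the $j$th regular refinement of $\Delta$. There the kernel is replaced on each triangle by its value at one point. As $K\lambda$ is uniformly Lipschitz in $s$, the error in $P$ is $O(2^{-j})$.

The kernels are much smoother in $w$ than in $r$, and we choose spaces that use this. Extend $\gamma|_{[-2,2]}$ to a $2\pi$-periodic $C^6$ function. Its Fourier coefficients satisfy $\sum_{k\ge1}k^5|\gamma_k|<\infty$, and
\begin{equation}
K\lambda=\gamma_0+2\operatorname{Re}\sum_{k\ge1}\gamma_ke^{-ikw}e^{ik\lambda(r)}.
\label{eq:fourier}
\end{equation}
For $k\le\sqrt n$ put $n_k=\lceil n/k^2\rceil$, and let $I_k$ be piecewise linear interpolation at the nodes $(l/n_k)^2$, $0\le l\le n_k$. For $k>\sqrt n$ put $I_k=0$. Let $W_n$ be spanned by the constants and the functions $g(r)\cos kw$ and $g(r)\sin kw$, with $g$ real and in the range of $I_k$. Then $\dim W_n\le Cn$.

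Define $K_n\lambda\in W_n$ by replacing $e^{ik\lambda}$ with $I_ke^{ik\lambda}$ in Equation \ref{eq:fourier}. It depends only on the values of $\lambda$ at $O(n)$ nodes. Since $|e^{ik\lambda}-I_ke^{ik\lambda}|\le2k^3/n$ for every $k\geq1$,
\begin{equation}
\|K\lambda-K_n\lambda\|\le C/n\qquad(\lambda\in\mathcal L).
\label{eq:Kn}
\end{equation}
Time integrals of kernels can be approximated at a higher rate.

\begin{lemma}
\label{lem:approx}
Let $1\le\Lambda\le S<\infty$ and $\Var_{[0,t]}f\le S$. Let $\nu$ be absolutely continuous, with $|\nu|\le1$ and $\Var_{[0,t]}\nu\le\Lambda$. Then
\[
\dist\Big(\int_0^t\kappa(\tau)\,d\nu(\tau),\,W_n\Big)\le C(\Lambda S)^{1/2}n^{-3/2}.
\]
\end{lemma}
\begin{proof}
Piecewise linear interpolation of $f$ does not increase its variation, so by continuity we may assume that $f$ is piecewise monotone. Put $F_k(r)=\int_0^te^{ik\lambda_\tau(r)}d\nu(\tau)$. Clearly $|F_k|\le\Lambda$ and $|F_k'|\le k\Lambda$. We claim that $F_k''$ is a measure on $(r_0,1)$ with
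\begin{equation}
|F_k''|\big((r_0,1)\big)\le Ck^2S/r_0\qquad(0<r_0<1).
\label{eq:corners}
\end{equation}

Each reversal of $\tau\mapsto\lambda_\tau(r_0)$ requires $f$ to travel $2r_0$ while $\lambda_\tau(r_0)$ is at rest. Hence at most $S/(2r_0)$ interior points $t_l$ divide $[0,t]$ into intervals on which $\lambda_\tau(r_0)$ is monotone. If it is nondecreasing on $[t_l,t_{l+1}]$, Equation \ref{eq:play} and the Lipschitz property give
\[
\lambda_\tau(r)=\max\{\lambda_{t_l}(r),\ \lambda_\tau(r_0)-(r-r_0)\}\qquad(r\ge r_0).
\]
The other case is symmetric. Thus there is a radius $r_*(\tau)\ge r_0$, nondecreasing on $(t_l,t_{l+1}]$, such that $\lambda_\tau$ is affine on $[r_0,r_*(\tau)]$ and equals $\lambda_{t_l}$ beyond it. By induction, on $(r_0,1)$,
\[
\lambda_\tau''=\beta(\tau)\delta_{r_*(\tau)}+\sum_l\beta(t_l)1_{J_l}(\tau)\delta_{r_*(t_l)},\qquad|\beta|\le2.
\]
Here $J_l$ is the interval of those $\tau>t_l$ for which $r_*<r_*(t_l)$ throughout $(t_l,\tau]$. The value $\lambda_\tau(r_*(t_l))$ is constant for $\tau\in J_l$.

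Now integrate $(e^{ik\lambda_\tau})''=e^{ik\lambda_\tau}(-k^2(\lambda_\tau')^2+ik\lambda_\tau'')$ against $d\nu$. The first term contributes mass at most $k^2\Lambda$, and the moving atom at most $2k\Lambda$. Each stationary atom contributes at most $2k|\int_{J_l}d\nu|\le4k$. This proves Equation \ref{eq:corners}.

On an open mesh interval $J$ we have
\[
\|F_k-I_kF_k\|^2_{L^2(J)}\le|J|^3(\operatorname{osc}_JF_k')^2.
\]
The first interval contributes at most $4k^2\Lambda^2n_k^{-6}$. On the others we use $(\operatorname{osc}_JF_k')^2\le2k\Lambda|F_k''|(J)$. The intervals whose left node has index in $[2^l,2^{l+1})$ have length at most $2^{l+2}n_k^{-2}$ and lie to the right of $4^ln_k^{-2}$. By Equation \ref{eq:corners} they contribute at most $Ck^3\Lambda S\,2^ln_k^{-4}$. Summing over $2^l<n_k$ gives
\[
\|F_k-I_kF_k\|^2_{L^2(0,1)}\le Ck^3\Lambda Sn_k^{-3}\le Ck^9\Lambda Sn^{-3}.
\]
The last bound also holds for $k>\sqrt n$, because $|F_k|^2\le\Lambda S$. The lemma follows from Equation \ref{eq:fourier}.
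\end{proof}

\section{Online Identification}
\subsection{The Estimation Equations}
\label{sec:est}
Let $B\ne0$ be a column vector, and let $b$ be continuous with $|b|\le1$. We assume that $A+A^T$ is negative definite. For a Hurwitz matrix this is achieved by a linear change of state, which amounts to placing the usual Lyapunov matrix in the update law. The gradient estimator is
\begin{equation}
\dot{\hat X}=A\hat X+Bb\ip{\kappa}{\hat\mu}+B_uu,\qquad\dot{\hat\mu}=b\kappa\,B^T(X-\hat X),
\label{eq:est}
\end{equation}
with $\hat X(0)=X(0)$ and $\hat\mu(0)=0$. The errors $x=X-\hat X$ and $z=\mu-\hat\mu$ satisfy
\begin{equation}
\dot x=Ax+B\ip{\phi}{z},\qquad\dot z=-\phi B^Tx,\qquad\phi=b\kappa.
\label{eq:err}
\end{equation}
This is the error system displayed in Section 4 of \cite{dbk}. The update laws printed there contain a state in place of the state error; we use the law that produces the displayed error system.

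Equation \ref{eq:err} depends on the motion only through $(f,b)$, so we regard this pair as the input. If $f$ and $b$ are the coordinates of a fully actuated system, every $C^2$ pair is produced by a continuous control. Positive constants $c,C$ may depend on $A,B,\gamma,M$. From Section \ref{sec:input} on they may also depend on $\mu$.

\begin{lemma}
\label{lem:energy}
Let $\phi:[0,T]\to P$ be bounded and measurable. Suppose that $Y=(x,z)$ satisfies
\[
dY=\big(Ax+B\ip{\phi}{z}+g,\ -\phi B^Tx\big)\,dt+dH,
\]
where $g\in L^2$ and $H$ has bounded variation. Then
\[
\sup|Y|+\|x\|_{L^2}\le C\big(|Y(0)|+\|g\|_{L^2}+\Var H\big),
\]
and $C$ depends only on $A$. If $g=0$ and $H=0$, then $|Y|$ is nonincreasing.
\end{lemma}
\begin{proof}
For $H=0$ we have $\frac d{dt}|Y|^2=x^T(A+A^T)x+2x^Tg\le-c|x|^2+C|g|^2$. The general case follows by variation of constants and Minkowski's inequality.
\end{proof}

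Put $\nu(t)=\int_0^tbB^Tx\,d\tau$. Lemma \ref{lem:energy} and Equation \ref{eq:N} give $\|\hat\mu\|\le2\|\mu\|$ and
\begin{equation}
\hat\mu(t)=\int_0^t\kappa\,d\nu,\qquad\nu=\mathcal N(\hat\mu),\qquad|\nu|\le C\|\mu\|,\qquad\Var_{[0,T]}\nu\le C\sqrt T\|\mu\|.
\label{eq:nu}
\end{equation}

\subsection{Approximation of the Estimation Equations}
An approximate estimator $(\hat X_n,\hat\mu_n)$ is obtained by replacing $\kappa$ in Equation \ref{eq:est} with a function $\kappa_n$ that takes values in a finite dimensional space. We define
\[
E(T)=\sup_{t\le T}\big(|\hat X-\hat X_n|+\|\hat\mu-\hat\mu_n\|\big),\qquad
\mathcal R(n,T,S)=\min\Big\{\frac{T^{1/2}}{n},\ \frac{T^{1/4}S^{1/2}}{n^{3/2}}\Big\}.
\]

\begin{theorem}
\label{th:upper}
The following bounds hold for all $\mu\in P$.
\begin{enumerate}
\item[(a)] The one point quadrature scheme on $V_j$ satisfies $E(T)\le C\|\mu\|\sqrt T\,2^{-j}$.
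\item[(b)] The choice $\kappa_n(t)=K_n\lambda_t$ satisfies $E(T)\le C\|\mu\|\sqrt T/n$. It has $O(n)$ real states, including the play operators that generate $\kappa_n$.
\item[(c)] Let $\kappa_n$ be the orthogonal projection of $\kappa$ onto $W_n$. If $1\le T\le n^2$, $T\le S\le\infty$ and $\Var_{[0,T]}f\le S$, then $E(T)\le C\|\mu\|\mathcal R(n,T,S)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\delta=\sup_t\|\kappa-\kappa_n\|$, $x_1=\hat X-\hat X_n$ and $z_1=\hat\mu-\hat\mu_n$. Then
\begin{align*}
\dot x_1&=Ax_1+B\ip{b\kappa_n}{z_1}+Bb\ip{\kappa-\kappa_n}{\hat\mu},\\
\dot z_1&=-b\kappa_nB^Tx_1+b(\kappa-\kappa_n)B^Tx.
\end{align*}
The last terms have norm at most $C\delta\sqrt T\|\mu\|$ in $L^2$ and $L^1$, respectively. Lemma \ref{lem:energy} gives
\begin{equation}
E(T)\le C\delta\sqrt T\|\mu\|.
\label{eq:basic}
\end{equation}
With Equation \ref{eq:Kn}, this proves (a), (b) and the first bound in (c).

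For the second bound, let $\Pi$ be the projection onto $W_n$ and apply Lemma \ref{lem:energy} to $(x_1,\Pi z_1)$. The forcing in the second equation disappears, and that in the first is at most $C\delta\dist(\hat\mu,W_n)$. Since $(I-\Pi)z_1=(I-\Pi)\hat\mu$,
\[
E(T)\le(1+C\delta\sqrt T)\sup_{t\le T}\dist(\hat\mu(t),W_n).
\]
Here $\delta\sqrt T\le C$. By Equation \ref{eq:nu}, Lemma \ref{lem:approx} applies to $\nu/(C\|\mu\|)$ with $\Lambda=\sqrt T$, which completes the proof.
\end{proof}

\section{Input Synthesis}
\label{sec:input}
We call $\mu$ \emph{active} if $\ip{\kappa(t)}{\mu}\ne0$ for some input and some time. Nonzero constants are active. If $\mu$ is not active, then $\hat\mu\equiv0$ and there is nothing to approximate. We fix an active $\mu$ and consider two classes of smooth inputs on $[0,T]$ that satisfy (H2):
\[
\mathcal F(T,S):\ b\equiv1,\ \Var f\le S;\qquad\qquad
\mathcal G(T):\ 0\le b\le1,\ \ |\dot f|,|\ddot f|,|\dot b|,|\ddot b|\le1.
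\]
Inputs in $\mathcal G(T)$ have $\Var f\le T$.

The construction has two parts. A slow minor loop makes $\nu$ oscillate about $N$ times in time $O(N^2)$. A fine pattern in the memory curve is changed in step with these oscillations, so that it accumulates in $\hat\mu=\int\kappa\,d\nu$ with a coefficient of order $N$.

\subsection{A Slow Minor Loop}
Let $\ell=M/2$. Let $f_*(\tau)$ be smooth and $1$-periodic, rising from $f_*(0)=-\ell$ to $\ell$ and falling back once in each period. Starting from $\lambda_0^*(r)=-(\ell-r)_+$, it produces periodic curves $\lambda^*_\tau$ supported in $[0,\ell]$. Put $\psi(\tau)=K\lambda_\tau^*$. For each $s$, the derivative $\psi'(\tau,s)$ equals $f_*'(\tau)\gamma'(\lambda^*_\tau(r)-w)$ on at most two intervals per period and vanishes elsewhere. Its size and its variation per period are therefore bounded uniformly in $s$.

We write $Q_g$ for the orthogonal projection onto $g^\perp$.

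\begin{lemma}
\label{lem:visible}
There is a vector $z_*$ with $\ip{\psi(\tau)}{z_*}\not\equiv0$ that equals either $Q_{\psi(0)}\mu$ or $Q_{\psi(0)}Q_{K\lambda^\circ}\mu$, where $\lambda^\circ$ is reached by a piecewise monotone input.
\end{lemma}
\begin{proof}
Let $P_0$ be the subspace of those $g$ for which $\ip{\psi(\tau)}{Q_{\psi(0)}g}\equiv0$. If $\mu\notin P_0$, use the first formula and put $\lambda^\circ=0$. Otherwise it suffices to find a reachable $\lambda^\circ$ with $\ip{K\lambda^\circ}{\mu}\ne0$ and $K\lambda^\circ\notin P_0$.

Suppose that $K\lambda\in P_0$, and write $Q_{\psi(0)}K\lambda=K\lambda-\beta(\lambda)\psi(0)$. When $f_*$ has risen by $\epsilon$, we have $\lambda_\tau^*-\lambda_0^*=(\epsilon-2r)_+$. Divide the identity $\ip{\psi(\tau)-\psi(0)}{Q_{\psi(0)}K\lambda}=0$ by $\epsilon^2$ and let $\epsilon\to0$. This gives
\begin{equation}
\Gamma(\lambda(0))=\beta(\lambda)\Gamma(-\ell),\qquad\Gamma(v)=\int_{-1}^1\gamma'(-\ell-w)\gamma(v-w)\,dw.
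\label{eq:hidden}
\end{equation}
Note that $\Gamma'>0$.

Since $\mu$ is active, some nonconstant piecewise monotone input reaches a curve $\lambda$ with $\ip{K\lambda}{\mu}\ne0$. If $\lambda$ violates Equation \ref{eq:hidden}, we are done. If not, append a reversal of small size $\epsilon$. It changes $\lambda(0)$ by $\epsilon$, and changes $\lambda$ by at most $\epsilon$ and only on $[0,\epsilon/2]$. The left side of Equation \ref{eq:hidden} changes by at least $c\epsilon$ and the right side by $O(\epsilon^2)$. The new curve has both required properties.
\end{proof}

Infinitely slow motion is described by
\begin{equation}
\bar z'=-\omega\psi,\qquad\omega=\frac{\ip{\psi'}{\bar z}}{\|\psi\|^2},\qquad\bar z(0)=z_*.
\label{eq:ideal}
\end{equation}
Differentiation shows that $\ip{\psi}{\bar z}\equiv0$, and then that $\|\bar z\|\equiv\|z_*\|$. Hence $\omega$ is bounded, and so is
\[
\bar\nu(\tau)=\int_0^\tau\omega=\mathcal N(z_*-\bar z(\tau)).
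\]
On $[i,i+1]$ the product $\psi'(\cdot,s)\bar z(\cdot,s)$ has variation at most $C(1+|\bar z(i,s)|)$. Integration in $s$ shows that the variation of $\omega$ per period is uniformly bounded.

By Lemma \ref{lem:visible}, $\bar z$ is not constant on $[0,1]$, so $\bar\nu(\tau_*)\ne0$ for some $\tau_*\in(0,1)$. Equation \ref{eq:ideal} is invariant under reparametrization. We may thus assume that $\tau_*=1/2$ and that $f_*$ is constant near $0$ and $1/2$. Put $\sigma=\bar\nu(1/2)/2$. For an integer $i\geq0$, we call the half period $[i,i+\frac12]$ \emph{marked} if $\sigma^{-1}\int_i^{i+1/2}\omega\ge1$.

\begin{lemma}
\label{lem:recur}
The set $\{\bar z(i):i\in\mathbb Z\}$ is relatively compact. For large $N$, each of $[0,N]$ and $[N,2N]$ contains at least $cN$ marked half periods.
\end{lemma}
\begin{proof}
The period map $U$ of Equation \ref{eq:ideal} is an invertible isometry of $\psi(0)^\perp$. The operator $U-I$ is compact, since it maps the unit ball into a multiple of the closed convex hull of $\pm\psi([0,1])$. After complexification $U$ therefore has an orthonormal basis of eigenvectors, and its orbits are relatively compact.

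Given $\epsilon>0$, choose $i_0$ so that the points $U^iz_*$ with $|i|\le i_0$ form an $\epsilon$-net of the orbit. For every $l$ there is then such an $i$ with $\|U^{l-i}z_*-z_*\|\le\epsilon$. Thus these returns have bounded gaps. The integral $\int_i^{i+1/2}\omega$ is a fixed bounded linear functional of $U^iz_*$, with value $2\sigma$ at $z_*$. For small $\epsilon$ every return at a nonnegative index is therefore marked.
\end{proof}

\subsection{Patterns}
Let $m\ge1$ and $d=\ell/(2m)$. For $\alpha\in[-1,1]$ define
\[
\Theta_\alpha(r)=\max\big\{\min\{r,\ (1+\alpha)d/2-r\},\ r-d\big\},\qquad0\le r\le d.
\]
This function vanishes at both ends and has integral $\alpha d^2/4$. Moreover $\Theta_1=-\Theta_{-1}$ is a tent of height $d/2$.

Divide $[\ell,2\ell]$ into $m$ cells, each made of two blocks of length $d$. For $a\in[-1,1]^m$, let $\pi_a$ be a translate of $\Theta_{a_i}$ on the first block of cell $i$, a translate of $\Theta_{-a_i}$ on its second block, and zero outside $[\ell,2\ell]$. Then $\pi_a$ has mean zero on every cell.

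The curve $\lambda_0^*+\pi_a$ can be written from any state. First lower $f$ to $-M$, which erases all earlier memory. Then take the blocks $[r_0,r_0+d]$ from right to left. For a block with parameter $\alpha$, raise $f$ to $r_0+(1+\alpha)d/2$ and lower it to $-r_0$. Equation \ref{eq:play} shows that these $4m+1$ strokes give the stated curve. Under the loop $f_*$ it then evolves as $\lambda_\tau^*+\pi_a$, and the kernel is $\psi(\tau)+\rho_a$, where
\[
\rho_a=K\pi_a-K0=\gamma'(-w)\pi_a(r)+O(m^{-2}).
\]
The function $\rho_a$ is supported in the strip $Z=\Delta\cap\{\ell\le r\le2\ell\}$, on which $\psi=K0$. Uniformly in $a$,
\begin{equation}
\|\rho_a\|\le C/m,\qquad|\ip{\rho_a}{K0}|\le C/m^2,\qquad|\ip{\rho_a}{z_*}|\le\epsilon_m/m,
\label{eq:rho}
\end{equation}
where $1/m\le\epsilon_m\to0$. Indeed, the zero means give $\ip{\rho_a}{g}=O(m^{-2})$ for each Lipschitz function $g$, and such functions are dense in $P$.

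\subsection{Runs}
Patterns are changed by \emph{blind moves}. In the class $\mathcal G$, we lower $b$ to $0$ with $f$ at rest, move $f$, and raise $b$ to $1$ with $f$ at rest. Every stroke of $f$ or $b$ follows a scaled copy of one smooth monotone profile that is constant near its ends, and takes the same sufficiently long time. We start with $b(0)=0$.

In the class $\mathcal F$, we keep $b=1$ and compress the same motion of $f$ into a short interval. Since $\phi$ is bounded, the effect of these intervals on Equation \ref{eq:err} tends to zero with their total length, uniformly in the patterns. We calculate as if they were instantaneous. The conclusions then hold for actual inputs up to an error that can be made as small as we please.

Fix a small $\eta>0$ and integers $1\le N\le m$, and put $\vartheta=N/m$. Assign a pattern to each half period of $[0,2N]$. A \emph{run} has three stages.
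\begin{enumerate}
\item If the second case of Lemma \ref{lem:visible} applies, reach $\lambda^\circ$ by a blind move and rest for a time $T_\eta$.
\item Write $\lambda_0^*+\pi_0$ by a blind move and rest for a time $T_\eta$.
\item Traverse the half periods in order, with $f=f_*(\tau)$, $b=1$ and $\dot\tau=\eta/N$. Before each one, use a blind move to write its pattern and restore $\lambda^*_\tau$.
\end{enumerate}
For constant $\phi\ne0$, the solution of Equation \ref{eq:err} converges to $(0,Q_\phi z(0))$. This follows from LaSalle's principle in the finite dimensional variables $(x,\ip{\phi}{z})$. For bounded initial data the convergence is uniform when $\|\phi\|$ lies in a compact subset of $(0,\infty)$. We can therefore choose $T_\eta$, independently of $N$ and $m$, so that stage 3 begins within $\eta+C/m$ of $(0,z_*)$.

A run has $\Var f\le CNm$. Its duration is at most $C_\eta N^2$ in $\mathcal F$ and at most $C_\eta Nm$ in $\mathcal G$. Its timing does not depend on the patterns, and $f$ depends continuously on them in $C^2$.

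Let $\rho(\tau)=\rho_a$ while the pattern $a$ is in force, and put
\[
h(\tau)=\int_0^\tau\omega\rho,\qquad\text{so that}\qquad\|h\|\le C\vartheta.
\]

\begin{lemma}
\label{lem:run}
Throughout stage 3,
\begin{align}
|x|+\|z-\bar z+h\|&\le C(\eta+\epsilon_m+\vartheta^2),\label{eq:track}\\
\big|\|z\|^2-\|z_*\|^2\big|&\le C(\eta+\epsilon_m+\vartheta^4).\label{eq:conserve}
\end{align}
The constant does not depend on $\eta$, $N$, $m$ or the patterns.
\end{lemma}
\begin{proof}
Put $\varphi=\psi+\rho$ and $e=\ip{\varphi}{\bar z-h}$. On $Z$ we have $\bar z=z_*-\bar\nu K0$, so
\[
e=\ip{\rho}{z_*}-\bar\nu\ip{\rho}{K0}-\ip{K0+\rho}{h}.
\]
Equation \ref{eq:rho} gives $|e|\le C(\epsilon_m+\vartheta)/m$, and $|e'|\le C/m^2$ inside each half period.

Since $B^TA^{-1}B<0$, there are a vector $\xi$ and a scalar $\xi_0$ with $A\xi+\xi_0B=0$ and $B^T\xi=1$. Define
\[
H=\Big(\dot\tau\omega\,\xi,\ (\dot\tau\omega\,\xi_0-e)\frac{\varphi}{\|\varphi\|^2}\Big),\qquad(x^\circ,z^\circ)=(0,\bar z-h)+H.
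\]
During a blind move $\dot\tau=0$. In the class $\mathcal G$ we switch $\varphi$ and $e$ to their new values at an instant when $b=0$. On the half periods,
\[
Ax^\circ+B\ip{\varphi}{z^\circ}=0,\qquad-\varphi B^Tx^\circ=-\dot\tau\omega\varphi=\frac d{dt}(\bar z-h).
\]
During blind moves, $x^\circ=0$ and $\ip{\phi}{z^\circ}=0$. Thus $(x^\circ,z^\circ)$ solves Equation \ref{eq:err} with the forcing $dH$.

The functions $\omega$ and $\varphi/\|\varphi\|^2$ are bounded and have bounded variation per period. Counting the $O(N)$ jumps as well, we obtain
\[
\sup|H|+\Var H\le CN\Big(\frac\eta N+\frac{\epsilon_m+\vartheta}{m}\Big)\le C(\eta+\epsilon_m+\vartheta^2).
\]
Lemma \ref{lem:energy}, applied to $(x-x^\circ,z-z^\circ)$, yields Equation \ref{eq:track} and the same bound for $\|x-x^\circ\|_{L^2}$.

Stage 3 spends time $2N^2/\eta$ on the half periods, so $\|x^\circ\|^2_{L^2}\le C\eta$. The loss of $|x|^2+\|z\|^2$ during this stage is hence at most $C\|x\|_{L^2}^2\le C(\eta+\epsilon_m+\vartheta^4)$. Its initial value is $\|z_*\|^2+O(\eta+1/m)$, and $|x|^2$ is controlled by Equation \ref{eq:track}. This proves Equation \ref{eq:conserve}.
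\end{proof}

\section{Lower Bounds}
\subsection{Fixed Approximation Spaces}
The first result applies to every scheme whose estimate lies in a space chosen in advance, however that estimate is computed.

\begin{theorem}
\label{th:lower}
Let $\mu$ be active. There are $c,T_0>0$ such that the following statements hold for $T\ge T_0$.
\begin{enumerate}
\item[(a)] Let $W\subset P$ be a subspace of dimension at most $n$, and let $T\le S\le\infty$. Some input in $\mathcal F(T,S)$ satisfies
\[
\sup_{t\le T}\dist(\hat\mu(t),W)\ge c\min\{1,\mathcal R(n,T,S)\}.
\]
Some input in $\mathcal G(T)$ satisfies the same bound with $S=T$.
\item[(b)] For every $j$, each of $\mathcal F(T,T)$ and $\mathcal G(T)$ contains an input with
\[
\sup_{t\le T}\dist(\hat\mu(t),V_j)\ge c\min\{1,\sqrt T\,2^{-j}\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Use a pattern $a$ on the marked half periods and a pattern $a'$ on all others. We have $\nu=\mathcal N(\mu-z)$ and $\mathcal N(h)=0$. By Equation \ref{eq:track}, the increment of $\nu$ over a half period, including the adjacent changes of $b$, differs from that of $\bar\nu$ by at most $C(\eta+\epsilon_m+\vartheta^2)$.

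We shall take $N=\lfloor c_1\sqrt T\rfloor$ and $m\ge\sqrt T$. Choose $\eta$ small, then $c_1$ small, then $T_0$ large, so that this difference is at most $|\sigma|/2$. By Equation \ref{eq:nu} and Lemma \ref{lem:recur}, at the end of the run
\begin{equation}
\hat\mu=g+\nu_1K\pi_a+\nu_2K\pi_{a'}\ \text{ on }Z,\qquad|\nu_1|\ge cN,\qquad|\nu_1+\nu_2|\le C.
\label{eq:stored}
\end{equation}
The function $g$ comes from stages 1 and 2. It is a combination of $K\lambda^\circ$ and $K\pi_0$ with bounded coefficients. After the run we keep the input constant.

(a) If $n<\sqrt T$, we replace $n$ by $\lceil\sqrt T\rceil$. So assume that $T\le n^2$, and put
\[
m=\big\lceil\min\{n,S/\sqrt T\}\big\rceil.
\]
Then $\sqrt T\le m\le n$. For small $c_1$ the run belongs to $\mathcal F(T,S)$, or to $\mathcal G(T)$ when $S=T$. Take $a'=0$. Lemma \ref{lem:width} in the Appendix provides an $a$ for which the distance in $L^2(Z)$ from $K\pi_a$ to $W+\operatorname{span}\{K\lambda^\circ,K\pi_0\}$ is at least $cm^{1/2}n^{-3/2}$. By Equation \ref{eq:stored},
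\[
\dist(\hat\mu,W)\ge cNm^{1/2}n^{-3/2}\ge c\,\mathcal R(n,T,S).
\]

(b) Take $m=\lceil\sqrt T\rceil$, $a=(1,\dots,1)$ and $a'=-a$, so that $\pi_{a'}=-\pi_a$. On $Z$,
\[
\partial_r\hat\mu=\pi_a'(r)\big(\nu_1\gamma'(\pi_a-w)-\nu_2\gamma'(-\pi_a-w)\big)+O(1).
\]
For large $N$ the coefficients $\nu_1$ and $\nu_2$ have opposite signs. Over each half block, $\partial_r\hat\mu$ therefore has constant sign and modulus at least $cN$.

Suppose that $2^j\ge C_1m$ with $C_1$ large. The triangles of level $j$ that lie over a single half block then cover a fixed positive area. On each of them, integration along chords in the direction of $r$ shows that the mean square distance of $\hat\mu$ from any constant is at least $cN^24^{-j}$. Hence $\dist(\hat\mu,V_j)\ge cN2^{-j}$. For smaller $j$, apply this to the least level $j'$ with $2^{j'}\ge C_1m$ and use $V_j\subset V_{j'}$.
\end{proof}

For an active $\mu$, the worst case error of the scheme in \cite{dbk} on $[0,T_j]$ thus tends to zero if and only if $T_j=o(4^j)$. Part (b) and Equation \ref{eq:basic} also show that the operator rate $4^{-j}$, stated for Lipschitz ridge functions in Theorem 2 of \cite{dbk}, has to be replaced by $2^{-j}$. The derivation of that rate counts the area of each triangle twice.

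\subsection{Arbitrary Algorithms}
Moving meshes and nonlinear parametrizations are not covered by Theorem \ref{th:lower}. One might also hope that the state estimate is easier to reproduce than $\hat\mu$. We treat both points together.

Consider a deterministic causal algorithm that reads the record $(f,b,y)$, where $y=b\ip{\kappa}{\mu}$. For a fully actuated plant with coordinates $f$ and $b$, this is the same as reading $(X,u)$. We require that, for $t_1\le t$, its output at time $t$ be determined by its state at $t_1$ and the record on $[t_1,t]$. It \emph{has $n$ states} if its state at each time is a point of $\mathbb R^n$ that depends continuously on the past record in $C^2\times C^2\times C$. It \emph{has $n$ bits} if its state at each time takes at most $2^n$ values. It may use a clock and may be designed with knowledge of $\mu$ and $T$. Since $X$ is measured, reproducing $\hat X$ means reproducing $x=X-\hat X$.

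\begin{theorem}
\label{th:memory}
Let $\mu$ be active. There are $c,T_0>0$ with the following property. Suppose that $T\ge T_0$ and that an algorithm has $n\le c\sqrt T$ states or bits. Then each of $\mathcal F(T,T)$ and $\mathcal G(T)$ contains an input for which its output differs from $x(t)$ by at least $c$ at some $t\le T$. The same holds with $\hat\mu(t)$ in place of $x(t)$.
\end{theorem}
\begin{proof}
Let $\vartheta$ be the reciprocal of a large integer, to be fixed below. Put $\eta=\vartheta^3$, $N=\lfloor c_\vartheta\sqrt T\rfloor$ and $m=N/\vartheta$. We choose $c_\vartheta$ so that a run has duration and variation at most $T/2$. For large $T$ we have $\epsilon_m\le\vartheta^3$. It suffices to treat $1\le n\le m/10$.

For $a,a'\in[-1,1]^m$, define the run $(a,a')$ as follows. In the first $N$ periods it uses $a$ on the marked half periods and $-a$ on the others. In the last $N$ periods it uses $a'$ and $-a'$ in the same way. Let $t_1$ be the end of the stroke that lowers $f$ to $-M$ between these two parts. The record before $t_1$ depends only on $a$. The record and the kernel after $t_1$ depend only on $a'$.

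Put $D_a=\rho_a-\rho_{-a}$. Since $\bar\nu$ is bounded,
\begin{equation}
h(2N)=\sigma_1D_a+\sigma_2D_{a'}+O(1/m),
\label{eq:two}
\end{equation}
where $\sigma_1$ and $\sigma_2$ are the integrals of $\omega$ over the marked half periods of the two parts. They have the same sign, and $cN\le|\sigma_i|\le CN$ by Lemma \ref{lem:recur}.

We first find two messages $a^+,a^-$ that lead to the same state of the algorithm at $t_1$. Suppose that it has $n$ states. The $n$-skeleton of $[-1,1]^m$ is symmetric and $(n-1)$-connected, so there is an odd continuous map from the sphere $S^n$ into it \cite[Section 5.3]{matousek}. The Borsuk--Ulam theorem says that every continuous map $S^n\to\mathbb R^n$ identifies two antipodal points. We obtain $a^-=-a^+$, with at least $m-n$ coordinates equal to $\pm1$.

If the algorithm has $n$ bits, at least $2^{0.9m}$ vectors in $\{\pm1\}^m$ lead to one state. A Hamming ball of radius $m/4$ has at most $2^{0.82m}$ points, so two of these vectors differ in at least $m/4$ coordinates.

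In both cases $D_{a^-}=\pm D_{a^+}$ over each cell. Over at least $m/4$ cells the sign is negative and $|a^+_i|=1$. Hence
\[
\|D_{a^+}\|=\|D_{a^-}\|,\qquad\ip{D_{a^+}-D_{a^-}}{D_{a^+}}\ge c/m^2.
\]

Next we compare the runs $(a^+,a^+)$ and $(a^-,a^+)$. Denote their final values by $z^\pm,h^\pm$, and put $\bar z=\bar z(2N)$. Equation \ref{eq:two} gives
\[
\|h^+\|^2-\|h^-\|^2\ge c\vartheta^2-C\vartheta^4.
\]
By Lemma \ref{lem:run} and the bound $\|h^\pm\|\le C\vartheta$,
\[
2\ip{z^\pm}{\bar z}=\|z^\pm\|^2+\|\bar z\|^2-\|z^\pm-\bar z\|^2=2\|z_*\|^2-\|h^\pm\|^2+O(\vartheta^3).
\]
These constants do not depend on $\vartheta$. We now fix $\vartheta$ so small that $\zeta=z^+-z^-$ satisfies
\begin{equation}
|\ip{\zeta}{\bar z}|\ge c_2>0,
\label{eq:gap}
\end{equation}
with $c_2$ independent of $T$. The algorithm has the same output in both runs after $t_1$, so the assertion for $\hat\mu$ follows.

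It remains to make $\zeta$ visible in $x$. We have $\|\zeta\|\le2\|\mu\|$, and $\zeta$ lies in the closed span $P_1$ of $K\mathcal L$. Call a curve in $\mathcal L$ a zigzag if on $[0,M]$ it consists of finitely many segments of slope $\pm1$. Zigzags are dense in $\mathcal L$. Each can be written from any state by letting $f$ visit the intercepts at $r=0$ of its segments, taken from right to left.

By Lemma \ref{lem:recur}, there is a finite set of zigzags whose kernels span a space within distance $c_2/(4\|\mu\|)$ of the projection onto $P_1$ of every $\bar z(i)$. This set does not depend on $T$, and the approximating combinations can be chosen with bounded coefficients. By Equation \ref{eq:gap}, one of these zigzags $\lambda$ satisfies $|\ip{K\lambda}{\zeta}|\ge c_3>0$, with $c_3$ independent of $T$.

Append to both runs a blind move that writes $\lambda$, followed by a rest of unit length with $b=1$. This adds bounded time and variation. During it, the difference of the two solutions satisfies Equation \ref{eq:err}. Suppose that $|x^+-x^-|\le\epsilon$ throughout. The second equation shows that $z^+-z^-$ stays within $C\epsilon$ of $\zeta$. Integration of the first equation over the rest then gives $|\ip{K\lambda}{\zeta}|\le C\epsilon$. Thus $\epsilon\ge c_3/C$. The outputs of the algorithm still agree, so one of them has error at least $c_3/(2C)$.
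\end{proof}

\section{Results and Conclusion}
Under (H1)--(H3), for every active parameter and every sufficiently small fixed tolerance, the least number of states that reproduces the gradient estimator on $[0,T]$ has order $\sqrt T$. The upper bound is Theorem \ref{th:upper}(b) and the lower bound is Theorem \ref{th:memory}. The triangular grids of \cite{dbk} need order $T$ unknowns. In contrast, Equation \ref{eq:Kn} shows that the hysteresis operator itself can be reproduced to a fixed tolerance for all time with a fixed number of states. Within the horizon $T_0\le T\le n^2$, and for inputs of variation at most $S$ with $S\ge T$, the best error for a fixed space of dimension $n$ has order $\mathcal R(n,T,S)$.

Our lower bounds with pointwise limits on velocity and acceleration use a gain that can vanish, while for $b\equiv1$ they limit only the total variation. The sharp rate for $b\equiv1$ under a pointwise speed limit is not determined here. We have also not treated nonsmooth ridge functions or randomized algorithms.

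\section*{Appendix: The Width of the Family of Patterns}
\begin{lemma}
\label{lem:width}
Let $m\le n$, and let $W\subset L^2(Z)$ be a subspace of dimension at most $n+2$. Then $\dist(K\pi_a,W)\ge cm^{1/2}n^{-3/2}$ for some $a\in[-1,1]^m$.
\end{lemma}
\begin{proof}
Integration over $|w|\le1-M$ is a bounded map from $L^2(Z)$ to $L^2(\ell,2\ell)$. It sends $K\pi_a$ to $G_a=\Gamma_0\circ\pi_a$, where
\[
\Gamma_0(v)=\int_{|w|\le1-M}\gamma(v-w)\,dw.
\]
On $[-1,1]$ we have $c\le\Gamma_0'\le C$ and $|\Gamma_0''|\le C$. Let $\Pi$ be the orthogonal projection onto the image of $W$. It suffices to bound $\|(I-\Pi)G_a\|$ from below.

Put $q=\lceil C_2n/m\rceil$, with $C_2$ large, and $\delta=d/(6q)$, so that $\delta\ge c/n$. The first corner in cell $i$ has the local position $p_i=(1+a_i)d/4$. Choose the $p_i$ independently and uniformly from $\{\delta,2\delta,\dots,3q\delta\}$. Split this grid into $q$ consecutive triples $\{p-\delta,p,p+\delta\}$. For each of the $qm$ pairs $\iota$ of a cell $i$ and a triple, we define three objects:
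\begin{itemize}
\item the random variable $\xi_\iota$, equal to $\sqrt{q/2}$ times $1,-2,1$ when $p_i$ is the respective point of the triple, and zero otherwise;
\item the second difference $v_\iota=G|_{p_i=p-\delta}-2G|_{p_i=p}+G|_{p_i=p+\delta}$, which is supported in cell $i$;
\item the function $\chi_\iota=-\delta^{-1/2}1_{[p-\delta,p]}$, in the local coordinate of cell $i$.
\end{itemize}
The $\xi_\iota$ are centered and orthonormal, the $\chi_\iota$ are orthonormal, and $\mathbb E[\xi_\iota G_a]=v_\iota/\sqrt{18q}$.

We have $|v_\iota|\le C\delta$ within distance $\delta$ of the four corners in the cell, and $|v_\iota|\le C\delta^2$ elsewhere. Hence $\|v_\iota\|\le C\delta^{3/2}$. On $[p-\delta,p]$,
\[
v_\iota(r)=\Gamma_0\big(r-2(r-p+\delta)\big)-\Gamma_0(r)\le-c(r-p+\delta),
\]
so $\ip{v_\iota}{\chi_\iota}\ge c\delta^{3/2}$. The constants in these two bounds do not depend on $C_2$. Since $\sum_\iota\|\Pi\chi_\iota\|^2\le n+2$, for large $C_2$ we get
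\[
\sum_\iota\ip{(I-\Pi)v_\iota}{\chi_\iota}\ge\delta^{3/2}\Big(c\,qm-C\sqrt{qm(n+2)}\Big)\ge\frac c2\,qm\,\delta^{3/2}.
\]
By the Cauchy--Schwarz inequality, $\sum_\iota\|(I-\Pi)v_\iota\|^2\ge c\,qm\,\delta^3$. Bessel's inequality now gives
\[
\mathbb E\|(I-\Pi)G_a\|^2\ge\frac1{18q}\sum_\iota\|(I-\Pi)v_\iota\|^2\ge cm\delta^3\ge cmn^{-3}.\qedhere
\]
\end{proof}

\end{document}
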